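\documentclass[aps,prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Lip}{Lip}
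\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{Representing gauge equivariant maps using spectral flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far spectral flows, which act on the eigenvalues of untraced Wilson loops, are universal among gauge equivariant maps. For one variable in any compact connected Lie group, a Weyl equivariant homeomorphism of the maximal torus extends to the group exactly when it sends the identity to a central element, and the extension loses no derivatives. For $\SU(N)$ and $\Un(N)$ gauge fields on a periodic lattice of side and dimension at least two, compositions of spectral layers approximate every gauge equivariant diffeomorphism connected to the identity, in $W^{1,p}$ for every finite $p$. This is sharp: for $N\ge2$ it fails at $p=\infty$.
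\end{abstract}

\maketitle

\section{Introduction}

Lattice calculations in gauge theories require samples from gauge invariant distributions on a product of compact Lie groups. One way to produce them is to transform a simple distribution by a diffeomorphism that commutes with gauge transformations~\cite{Luscher,Kanwar,Review}. In practice the diffeomorphism must be assembled from pieces with a tractable Jacobian, and it is important to know which equivariant maps such pieces can represent.

For a single variable, this question was addressed by Boyda et al.~\cite{Boyda}. They call an invertible map of the group that commutes with conjugation a \emph{kernel}. They prove that a kernel on a compact connected group restricts to a Weyl equivariant map of a maximal torus. For $\SU(N)$ and $\Un(N)$ they prove a converse: every permutation equivariant diffeomorphism of the eigenvalues extends to an equivariant bijection of the group. In this sense \emph{spectral flows} are universal. Their result does not treat the converse for other groups, the differentiability of the extension where eigenvalues coincide, or maps of more than one variable.

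Here, we extend the result in all three directions. Theorem~\ref{thm:kernel} classifies the kernels of every compact connected Lie group in every H\"older, smooth, and analytic class. The converse of Ref.~\cite{Boyda} turns out to hold precisely for the groups with no direct factor $\SO(2l+1)$. Theorem~\ref{thm:lattice} treats an entire $\SU(N)$ or $\Un(N)$ gauge field. It shows that coupling layers built from kernels approximate every equivariant diffeomorphism connected to the identity, uniformly and with derivatives in every $L^p$, $p<\infty$. It also gives two obstructions, which show that the range of $p$ is optimal and that graphs with exactly two independent loops must be excluded.

Several earlier results are close to the first theorem. Weyl equivariant vector fields are known to extend in the polynomial case by work of Solomon~\cite{Solomon}, and in the $C^\infty$ case by work of Michor~\cite{Michor}; see also Mendes~\cite{Mendes}. The $C^\infty$ case of our Lemma~\ref{lem:algebra} is therefore known. Finite differentiability has been established for scalar functions of the eigenvalues of a symmetric matrix~\cite{Ball}, and $C^1$ and Lipschitz regularity for matrix-valued spectral operators~\cite{Ding}. The special role of $\SO(2l+1)$ for the fixed points of the Weyl group is also known~\cite{DW}. Theorem~\ref{thm:kernel} adds the exact extension criterion and covers all finite orders for all compact connected groups.

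For several variables, spectral layers were extended to any spacetime dimension in Ref.~\cite{Abbott}. Universality results exist for invariant \emph{densities} under continuous flows with an arbitrary invariant potential~\cite{Katsman}, and for Euclidean coupling flows without symmetry~\cite{Teshima}. Theorem~\ref{thm:lattice} instead concerns the equivariant \emph{maps} themselves, including their behavior on reducible configurations, where the gauge orbit space is singular. Its proof uses the Lie bracket method of control theory~\cite{Agrachev} and a bracket identity from Anders\'en--Lempert theory~\cite{KK}. The idea of moving a tuple of matrices until one entry is redundant comes from work on automorphisms of free groups and matrix invariants~\cite{Redundant}.

Kernels and coupling layers are reviewed in Sec.~\ref{sec:review}. We classify kernels in Sec.~\ref{sec:single} and treat lattice gauge fields in Sec.~\ref{sec:lattice}. The proofs are given in the appendices.

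\section{Spectral flows for lattice gauge theory}\label{sec:review}

\subsection{Kernels}

Let $G$ be a compact connected Lie group with a bi-invariant metric, maximal torus $T$, and Weyl group $\cW=N(T)/T$. A kernel is a homeomorphism $h:G\to G$ with $h(gPg^{-1})=gh(P)g^{-1}$ for all $g,P\in G$. Every element is conjugate into $T$, so $h$ is determined by $f=h|_T$ through
\begin{equation}\label{eq:spectral}
h(gtg^{-1})=g f(t) g^{-1},\qquad g\in G,\ t\in T.
\end{equation}
For unitary groups, this says that $h$ changes eigenvalues and keeps eigenvectors.

\subsection{Gauge equivariant coupling layers}\label{sec:layers}

Let $\Gamma$ be a finite connected graph with sites $\mathsf V$ and oriented links $\mathsf E$. Self-loops and multiple links are allowed. The number of independent loops is $m=|\mathsf E|-|\mathsf V|+1$. The gauge group $\cG=G^{\mathsf V}$ acts on the configuration space $\cM=G^{\mathsf E}$ by $U_e\mapsto\Omega_xU_e\Omega_y^{-1}$, where $e$ runs from $x$ to $y$. We write $U_\gamma$ for the ordered product of links along a path $\gamma$.

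A \emph{bypass} of $e$ is a path $\gamma$ from $x$ to $y$ that does not use $e$. It may repeat links, and it may be empty if $x=y$. It defines the untraced loop $P_{e,\gamma}=U_eU_\gamma^{-1}$. Following Refs.~\cite{Kanwar,Boyda}, a \emph{spectral layer} freezes all links other than $e$ and acts by
\begin{equation}\label{eq:layer}
U_e\mapsto h(P_{e,\gamma}\,;\,\text{frozen links})\,U_\gamma .
\end{equation}
Here $h$ is smooth in all arguments, is a diffeomorphism and a kernel in the first, and is a gauge invariant function of the frozen links. A layer that updates several links in parallel is a composition of such layers. We write $\cS$ for the group of finite compositions of spectral layers.

\section{Kernels for a single variable}\label{sec:single}

We use the classes $C^{k,\sigma}$ with $k\ge0$ and $0\le\sigma\le1$, where $C^{k,0}=C^k$.

\begin{thm}\label{thm:kernel}
Let $G$ be a compact connected Lie group.
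\begin{enumerate}
\item[(a)] Eq.~\eqref{eq:spectral} is a bijection between kernels $h$ and those $\cW$-equivariant homeomorphisms $f$ of $T$ for which $f(1)$ is central in $G$. These $f$ form a subgroup of index $2^s$ among all $\cW$-equivariant homeomorphisms, where $s$ is the number of simple direct factors of $G$ of the form $\SO(2l+1)$, $l\geq1$.
\item[(b)] The kernel $h$ is $C^{k,\sigma}$, smooth, or real analytic if and only if $f$ is. The same holds for $h^{-1}$ and $f^{-1}$.
\item[(c)] The Lipschitz constants agree: $\Lip(h)=\Lip(f)$.
\end{enumerate}
\end{thm}

Part (a) is proved in Appendix~\ref{app:extend}, and parts (b) and (c) in Appendix~\ref{app:regular}. We have $s=0$ for $\Un(N)$, for $\SU(N)$ and all other simply connected groups, and for $\Un(1)\times\SU(2)\times\SU(3)$. For these groups, restriction is an isomorphism between the equivariant $C^k$ diffeomorphism groups of $G$ and of $T$. In particular, the log-det-Jacobian of a $C^k$ spectral flow is $C^{k-1}$ even at degenerate spectra, where the usual formula for it involves a ratio of vanishing Haar densities.

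\begin{ex}
For $\SO(3)$, the Weyl group acts on the rotation angle by $\theta\mapsto-\theta$. The map $\theta\mapsto\theta+\pi$ is an equivariant diffeomorphism of the circle. It has no extension, because it would have to choose an axis for the identity rotation.
\end{ex}

\begin{ex}
For $\SU(2)$, Ref.~\cite{Boyda} builds a kernel by reflecting an increasing map of the cell $[0,\pi]$. If this map is a $C^k$ diffeomorphism, the kernel is a $C^k$ diffeomorphism exactly when the even derivatives of orders $2$ through $k$ vanish at both endpoints.
\end{ex}

\section{Application to $\SU(N)$ and $\Un(N)$ lattice gauge theory}\label{sec:lattice}

\subsection{Approximation of equivariant maps}

We now take $G=\SU(N)$ or $\Un(N)$ with $N\ge2$. We assume that $\Gamma$ stays connected when at most two links are removed. This holds for a periodic $L^D$ lattice with $L,D\ge2$, since neighboring sites are joined by three paths with no link in common: the link itself, a staple, and the rest of the Polyakov loop. Such a lattice has $m=(D-1)L^D+1\ge5$.

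Let $\mathcal D_0$ be the group of smooth gauge equivariant diffeomorphisms of $\cM$ that can be joined to the identity by a smooth path of such diffeomorphisms. It contains every map obtained by integrating a smooth equivariant flow equation, including the trivializing maps of Ref.~\cite{Luscher}. If $m=1$, the graph is a single self-loop and Theorem~\ref{thm:kernel} applies. The remaining cases are as follows.

\begin{thm}\label{thm:lattice}
Let $G$ and $\Gamma$ be as above.
\begin{enumerate}
\item[(a)] If $m\ge3$, then for every $F\in\mathcal D_0$ there are $F_n\in\cS$ with $F_n\to F$ in $W^{1,p}$ for all $p<\infty$.
\item[(b)] If $m\ge2$, some $F\in\mathcal D_0$ is not a limit of elements of $\cS$ in $W^{1,\infty}$.
\item[(c)] If $m=2$, some $F\in\mathcal D_0$ is not a limit of elements of $\cS$ even in measure.
\end{enumerate}
\end{thm}

The norms are those of matrix-valued functions on $\cM$ with the Haar measure. By Sobolev embedding, the convergence in (a) is uniform and holds in every H\"older norm of exponent less than one. The Jacobian determinants also converge in every $L^p$ with $p<\infty$. No relation between $N$ and the lattice size is required.

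Part (a) is proved in Appendix~\ref{app:approx}. The main difficulty is that a layer moves a link only in directions that commute with one loop. We first show that layers can take any configuration to one where every link is algebraically redundant, and that there these directions span everything the symmetry allows. Commutators of layers then let us prescribe a vector field on the configurations of one stabilizer type. Finally, we pass from one type to the next using cutoffs, and only this step needs $p<\infty$.

\subsection{Obstructions}

Parts (b) and (c) come from two properties shared by all spectral layers, derived in Appendix~\ref{app:obstruct}. At a diagonal configuration, an equivariant map acts complex linearly on the $(1,2)$ entries of a perturbation. For spectral layers, the phase of the determinant of this action is fixed by the input and output configurations. When $m=2$, spectral layers also commute with transposition of all links.

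One simple map violates both properties. Let $\pr$ be the orthogonal projection of complex matrices onto the complexified Lie algebra $\fg_\C$. It is the identity for $\Un(N)$ and removes the trace for $\SU(N)$. Let $Q$ be the product of links along a closed path that is based at the starting site of $e$, avoids $e$, and uses some link exactly once. The map is
\begin{equation}\label{eq:counter}
R:\quad U_e\mapsto \exp\!\big(\pr(Q-Q^\dagger)\big)\,U_e ,
\end{equation}
with all other links fixed. Scaling the exponent to zero shows that $R\in\mathcal D_0$.

\section{Outlook}

Spectral flows represent equivariant maps exactly for one variable. On a periodic lattice they approximate those connected to the identity in every $W^{1,p}$ with $p<\infty$, but not in $W^{1,\infty}$. We have not bounded the number of layers needed, nor determined the closure of $\cS$ in the $C^1$ topology. The map in Eq.~\eqref{eq:counter} has unit Jacobian and lies outside that closure, so layers of its form are a natural addition to spectral architectures.

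Theorem~\ref{thm:lattice} allows all loops, and plaquettes alone would not suffice. For $\SU(N)$, if all plaquettes are central, then plaquette layers can only multiply links by central elements, whereas a layer acting on a Polyakov loop can move such a configuration continuously. Whether plaquettes and Polyakov loops together suffice is left open.

\appendix

\section{Proof that $f$ extends exactly when $f(1)$ is central}\label{app:extend}

We use standard structure theory~\cite{DK}. There is an orthogonal decomposition $\fg=\ft\oplus\bigoplus_{\alpha>0}\fm_\alpha$, where $\Ad(e^x)$ rotates the plane $\fm_\alpha$ by the angle $\alpha(x)$ for $x\in\ft$. Thus $e^x$ is central exactly when all $\alpha(x)\in2\pi\Z$. The Weyl group is generated by the reflections $s_\alpha x=x-\alpha(x)\alpha^\vee$. The lattice $\Lambda=\ker(\exp|_\ft)$ satisfies $2\pi\alpha^\vee\in\Lambda$ and $\alpha(\Lambda)\subset2\pi\Z$. We write $Z_G(t)$ for the centralizer of $t$, and $Z_G(t)^0$ for its identity component.

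One direction is essentially Proposition~1 of Ref.~\cite{Boyda}. A kernel and its inverse preserve the set of points fixed under conjugation by $T$, which is $T$, and the set fixed by $G$, which is the center $Z(G)$. So $f=h|_T$ is a $\cW$-equivariant homeomorphism with $f(1)$ central. For the converse we need a lemma.

\begin{lemma}\label{lem:centralizer}
Let $f:T\to T$ be continuous and $\cW$-equivariant, with $f(1)$ central. Write $f(e^x)=f(1)e^{\phi(x)}$ with $\phi:\ft\to\ft$ continuous and $\phi(0)=0$. Then $\alpha(x)\in2\pi\Z$ implies $\alpha(\phi(x))\in2\pi\Z$, and $Z_G(t)\subset Z_G(f(t))$ for all $t\in T$.
\end{lemma}

\begin{proof}
By uniqueness of lifts, $\phi$ is $\cW$-equivariant and $\phi(x+\lambda)=\phi(x)+A\lambda$ for $\lambda\in\Lambda$, where $A$ is an endomorphism of $\Lambda$ commuting with $\cW$. Since $A$ commutes with $s_\alpha$, it preserves the rank one lattice $\Lambda\cap\mathbb R\alpha^\vee$ and acts on it by an integer $a_\alpha$. If $\alpha(x)=2\pi n$, then $s_\alpha x=x-2\pi n\alpha^\vee$, so
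\[
s_\alpha\phi(x)=\phi(x)-2\pi na_\alpha\alpha^\vee .
\]
Hence $\alpha(\phi(x))=2\pi na_\alpha$.

The Lie algebra of $Z_G(e^x)$ is the sum of $\ft$ and the $\fm_\alpha$ with $\alpha(x)\in2\pi\Z$. Therefore $Z_G(t)^0\subset Z_G(f(t))$. If $g\in Z_G(t)$, then $T$ and $gTg^{-1}$ are maximal tori of $Z_G(t)^0$, so they are conjugate there. Thus $g=g_0\nu$, with $g_0\in Z_G(t)^0$ and $\nu\in N(T)$ commuting with $t$. By equivariance $\nu$ commutes with $f(t)$, and hence so does $g$.
\end{proof}

\begin{prop}
If $f$ is a $\cW$-equivariant homeomorphism with $f(1)$ central, then Eq.~\eqref{eq:spectral} defines a kernel.
\end{prop}

\begin{proof}
Suppose $gtg^{-1}=g't'g'^{-1}$. Then $t'=\nu t\nu^{-1}$ for some $\nu\in N(T)$, and $g^{-1}g'\nu$ commutes with $t$. By Lemma~\ref{lem:centralizer} it commutes with $f(t)$, which gives $gf(t)g^{-1}=g'f(t')g'^{-1}$. So $h$ is well defined and equivariant. It is continuous because $(g,t)\mapsto gtg^{-1}$ is a quotient map. To see that it is a homeomorphism, multiply by a central element so that $f(1)=1$. Then $f^{-1}$ also extends, and its extension inverts $h$.
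\end{proof}

\begin{prop}
The homeomorphisms that extend form a subgroup of index $2^s$.
\end{prop}

\begin{proof}
Every equivariant homeomorphism is an equivariant homeomorphism fixing $1$, followed by translation by an element of the fixed group $T^\cW$. The index is therefore $[T^\cW:Z(G)]$, which is multiplicative under direct products. For $\SO(2l+1)$, the center is trivial and $\cW$ acts on $l$ angles by signed permutations. So $T^\cW=\{(0,\dots,0),(\pi,\dots,\pi)\}$ and the index is $2$. It remains to show that $T^\cW\ne Z(G)$ forces such a direct factor.

Let $e^x\in T^\cW$ with $\alpha(x)\notin2\pi\Z$. Then $\alpha(x)\alpha^\vee=x-s_\alpha x\in\Lambda$. Applying $\alpha$ shows that $\alpha(x)$ is an odd multiple of $\pi$, so $\pi\alpha^\vee\in\Lambda$. Hence $\beta(\alpha^\vee)$ is even for every root $\beta$. By the classification of root systems, $\alpha$ is a short root in a component of type $B_l$, where $B_1=A_1$ and $B_2=C_2$. Choose coordinates on this component in which the short roots are $\pm x_i$. The Weyl orbit of $\pi\alpha^\vee$ generates $2\pi\Z^l$, so $2\pi\Z^l\subset\Lambda$. The corresponding simple normal subgroup of $G$ then has trivial center. It is therefore $\SO(2l+1)$ and is a direct factor.
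\end{proof}

\section{Proof that the extension loses no derivatives}\label{app:regular}

\subsection{Extension on the Lie algebra}

For a continuous $\cW$-equivariant map $v:\ft\to\ft$, set
\[
(\cE_Gv)(\Ad_gx)=\Ad_gv(x).
\]
Since $\alpha(x)=0$ implies $\alpha(v(x))=0$, the argument of Appendix~\ref{app:extend} shows that $\cE_Gv:\fg\to\fg$ is well defined and continuous. The operator $\cE_G$ is linear. It commutes with dilations of the argument and with translations by the center $\fz$ of $\fg$.

\begin{lemma}\label{lem:algebra}
If $v$ is a polynomial of degree at most $k$, is analytic near $0$, or is locally $C^{k,\sigma}$, then $\cE_Gv$ has the same property.
\end{lemma}

\begin{proof}
\emph{Polynomials and analytic germs.} We follow Solomon~\cite{Solomon}. By Chevalley's theorems~\cite{Helgason}, there are invariant polynomials $I_1,\dots,I_{\dim\ft}$ on $\fg$ whose restrictions freely generate the $\cW$-invariant polynomials on $\ft$. On $\ft$, the gradients $\nabla I_j$ are fixed by $T$, so they lie in $\ft$. Their determinant is a nonzero multiple of $\prod_{\alpha>0}\alpha$.

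Solve $v=\sum_jc_j\nabla I_j$ by Cramer's rule. Each numerator changes sign under every $s_\alpha$, so it is divisible by $\prod_{\alpha>0}\alpha$. Thus $c_j$ is an invariant polynomial or analytic germ. It is then a polynomial or analytic function $\tilde c_j$ of $I_1,\dots,I_{\dim\ft}$, in the analytic case by Ref.~\cite{Luna}. Hence $\cE_Gv=\sum_j\tilde c_j(I)\nabla I_j$. Degrees are preserved because $\cE_G$ commutes with dilations.

\emph{Finite regularity away from $\fz$.} We use induction on the number of roots; if there are none, $\cE_Gv=v$. Let $x_0\in\ft\setminus\fz$. Its connected centralizer $H$ has fewer roots than $G$. The map $(Z,X)\mapsto\Ad(e^Z)X$ on $\fh^\perp\times\fh$ is an analytic chart near $(0,x_0)$, and
\[
(\cE_Gv)(\Ad(e^Z)X)=\Ad(e^Z)(\cE_Hv)(X).
\]
By induction and equivariance, $\cE_Gv$ is locally $C^{k,\sigma}$ on $\fg\setminus\fz$.

Thus $\cE_G$ maps the Fr\'echet space of equivariant $C^{k,\sigma}_{\rm loc}$ maps on $\ft$ into $C^{k,\sigma}_{\rm loc}(\fg\setminus\fz)$. It preserves pointwise convergence, so its graph is closed and it is continuous. Consequently there are $C$ and $r$, independent of $v$, such that
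\begin{equation}\label{eq:annulus}
\|\cE_Gv\|_{C^{k,\sigma}(B(X,1/2))}\le C\|v\|_{C^{k,\sigma}(B(0,r))}
\quad\text{for all unit }X\in\fz^\perp .
\end{equation}

\emph{Finite regularity at $\fz$.} For $z\in\fz$, let $p_z$ be the order $k$ Taylor polynomial of $v$ at $z$. It is equivariant because $\cW$ fixes $z$. So $q_z=\cE_Gp_z$ is a polynomial of degree at most $k$. Its coefficients are linear in those of $p_z$, and hence are locally $C^{0,\sigma}$ in $z$.

Write $Y=z+\delta X$ with $\delta>0$ and $X\in\fz^\perp$ a unit vector, and keep $Y$ in a bounded set. By Taylor's theorem, the equivariant map $y\mapsto(v-p_z)(z+\delta y)$ has norm at most $\delta^k\omega(\delta)$ in $C^{k,\sigma}(B(0,r))$. Here $\omega(\delta)=C\delta^\sigma$ if $\sigma>0$, and in all cases $\omega(\delta)\to0$ as $\delta\to0$, uniformly in $z$. Applying Eq.~\eqref{eq:annulus} and undoing the scaling gives
\begin{equation}\label{eq:remainder}
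|D^j(\cE_Gv-q_z)(Y)|\le C\delta^{k-j}\omega(\delta),\qquad 0\le j\le k.
\end{equation}
So each $D^j\cE_Gv$ extends continuously to $\fz$, with value $D^jq_z(z)$ at $z$. Since $\fz$ is a proper subspace, integration along segments shows that $\cE_Gv$ is $C^k$.

Let $\sigma>0$. As $D^kq_z$ is constant, the same scaling bounds the H\"older seminorm of $D^k\cE_Gv$ on $B(Y,\delta/2)$ uniformly. This controls pairs $Y,Y'$ with $|Y-Y'|<\frac12\max(\delta,\delta')$. For all other pairs, Eq.~\eqref{eq:remainder} gives
\[
|D^k\cE_Gv(Y)-D^k\cE_Gv(Y')|\le C(\delta^\sigma+|z-z'|^\sigma+\delta'^\sigma)\le C'|Y-Y'|^\sigma. \qedhere
\]
\end{proof}

\subsection{Extension on the group}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(b)]
Restriction preserves regularity, so we consider extension. Fix $t_0\in T$ and let $H=Z_G(t_0)^0$. By Lemma~\ref{lem:centralizer}, $H$ also centralizes $f(t_0)$. Write $f(t_0e^x)=f(t_0)e^{v(x)}$ with $v(0)=0$. The lift $v$ is as regular as $f$ and is equivariant under the Weyl group of $H$.

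The map $(Z,X)\mapsto e^Zt_0e^Xe^{-Z}$ on $\fh^\perp\times\fh$ has the invertible differential $(\Ad(t_0^{-1})-1)Z+X$ at the origin. It is thus an analytic chart around $t_0$, and
\[
h(e^Zt_0e^Xe^{-Z})=e^Zf(t_0)\exp\big((\cE_Hv)(X)\big)e^{-Z}.
\]
Lemma~\ref{lem:algebra} gives the claim near $t_0$, and equivariance gives it everywhere. The same argument applies to the kernel $h^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(c)]
Lipschitz constants can be computed locally and $T$ is totally geodesic, so $\Lip(f)\le\Lip(h)$. Suppose $G$ is nontrivial and $\ell=\Lip(f)$ is finite. Then $\ell\ge1$ because $f$ is onto. By (b), $h$ is Lipschitz, so it suffices to show $\|dh\|\le\ell$ almost everywhere.

By equivariance, we need only consider regular points $t=e^x$ at which $f$ is differentiable. There $dh$ preserves the root decomposition and equals $df$ on $\ft$. Differentiating Eq.~\eqref{eq:spectral} in $g$ shows that $dh$ scales lengths in $\fm_\alpha$ by $\sin(\vartheta'/2)/\sin(\vartheta/2)$, where $\vartheta,\vartheta'\in[0,\pi]$ are the distances of $\alpha(x)$ and $\alpha(\phi(x))$ from $2\pi\Z$. The lift $\phi$ is $\ell$-Lipschitz and preserves $\alpha^{-1}(2\pi\Z)$, so $\vartheta'\le\ell\vartheta$. On $[0,\pi/2]$, $\sin u$ increases and $(\sin u)/u$ decreases. The ratio is therefore at most $\max(1,\vartheta'/\vartheta)\le\ell$.
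\end{proof}

\section{Proof that spectral layers approximate equivariant maps}\label{app:approx}

We prove Theorem~\ref{thm:lattice}(a), so $m\ge3$ throughout. By a diagonal argument it suffices to treat a fixed finite $p>\dim\cM$.

\subsection{Vector fields generated by layers}

Let $\overline\cS$ be the $W^{1,p}$ closure of $\cS$ within the smooth equivariant diffeomorphisms. Composition on either side with a fixed smooth diffeomorphism is continuous in $W^{1,p}$, so $\overline\cS$ is closed under composition. Let $\fX$ be the space of smooth gauge invariant vector fields. Let $\cL\subset\fX$ consist of the fields whose flow $e^{tX}$ lies in $\overline\cS$ for all real $t$.

\begin{lemma}\label{lem:closure}
(i) Suppose $X_n\in\cL$ converge uniformly to $X\in\fX$, and their first derivatives are uniformly bounded and converge almost everywhere to those of $X$. Then $X\in\cL$.
(ii) $\cL$ is a Lie algebra and is invariant under $\cS$.
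(iii) If $\cL=\fX$, then $\mathcal D_0\subset\overline\cS$.
\end{lemma}

\begin{proof}
(i) By Gronwall's inequality, for bounded $t$ the flows $\Phi_n^t$ are uniformly bi-Lipschitz and converge uniformly to the flow $\Phi^t$ of $X$. In a left-invariant frame, $d\Phi_n^t$ solves a linear differential equation with coefficient $K_n\circ\Phi_n^t$, where $K_n$ is linear in $X_n$ and its first derivatives. The $K_n$ are bounded and converge in $L^p$ to the smooth coefficient $K$ belonging to $X$. Changing variables,
\[
\|K_n\circ\Phi_n^t-K\circ\Phi^t\|_p\le C\|K_n-K\|_p+\|K\circ\Phi_n^t-K\circ\Phi^t\|_p\to0 .
\]
Gronwall's inequality now gives $d\Phi_n^t\to d\Phi^t$ in $L^p$.

(ii) Scalar multiples and invariance under $\cS$ are immediate. Sums follow from the $C^1$ limit $(e^{tX/n}e^{tY/n})^n\to e^{t(X+Y)}$. For $X,Y\in\cL$, the pullback $(e^{tX})^*Y$ is in $\cL$, and $[X,Y]$ is the $C^1$ limit of $((e^{tX})^*Y-Y)/t$.

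(iii) An element of $\mathcal D_0$ is the flow of a time-dependent field in $\fX$. Replacing this field by one that is piecewise constant in time approximates the flow in $C^1$.
\end{proof}

We work with complex functions and with $\cL_\C=\cL+i\cL$. Let $\cA_e$ be the algebra of smooth invariant functions that do not depend on $U_e$. Let $\cC_{e,\gamma}$ be the algebra of smooth class functions of $P=P_{e,\gamma}$. Define the complex field $X_{e,\gamma}$, which moves only the link $e$, by
\begin{equation}\label{eq:basic}
\delta U_e=\pr(P^{-1})\,U_e\ \in\ U_\gamma+\C\,U_e .
\end{equation}
Its real and imaginary parts have the form $\delta P=\xi(P)P$, with $\xi=\pr(P^\dagger-P)/2$ and $\xi=\pr(P^\dagger+P)/2i$. Both are equivariant maps $G\to\fg$. The flows of these two fields are therefore spectral layers, and remain so if the fields are multiplied by real functions from $\cA_e$ and $\cC_{e,\gamma}$. Writing a product of algebras for the algebra they generate, we obtain
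\begin{equation}\label{eq:start}
\cA_e\,\cC_{e,\gamma}\,X_{e,\gamma}\subset\cL_\C .
\end{equation}

\subsection{Redundant links}

Let $\cH_x(U)$ be the linear span of the $U_\gamma$ over closed paths based at $x$. It is a unital $*$-algebra of matrices. Evaluation at $x$ identifies the stabilizer $\cG_U$ with the elements of $G$ that commute with $\cH_x(U)$. These elements span the commutant of $\cH_x(U)$, so by the double commutant theorem $\cG_U$ determines $\cH_x(U)$. Equivariant diffeomorphisms preserve stabilizers, and hence preserve each $\cH_x$.

It also follows that the configurations fixed by $\cG_U$ form the manifold
\[
\cF_U=\prod_e\big(G\cap\cH_{x(e)}(U)\big)\,U_e ,
\]
where $x(e)$ is the starting site of $e$. Its tangent space $\cT_U$ at $U$ consists of the vectors fixed by $\cG_U$, and contains $X(U)$ for every $X\in\fX$. We call $e$ \emph{redundant} at $U$ if the closed paths avoiding $e$ already span $\cH_x(U)$. This does not depend on $x$.

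\begin{lemma}\label{lem:redundant}
Every $\cS$-orbit contains a configuration at which all links are redundant.
\end{lemma}

\begin{proof}
Give the orbit the topology induced from $\cM$, and fix a link $e$. We show that any nonempty open subset $O$ of the orbit can be shrunk to a nonempty open subset on which $e$ is redundant. Doing this for each link in turn proves the lemma.

Choose a rooted spanning tree avoiding $e$. Let $V_1,\dots,V_m$ be the untraced loops at the root defined by the links outside the tree, numbered so that $e$ corresponds to neither $V_1$ nor $V_2$. Let $\cB$ be the $*$-algebra generated by $V_1$ and $V_2$ at a given configuration. It suffices to show that $V_k\in\cB$ for all $k\ge3$.

If $w$ is a word in the $V_l^{\pm1}$ with $l\ne j$, Eq.~\eqref{eq:basic} provides a field $D_j(w)$ that changes only $V_j$, with $\delta V_j\in w+\C V_j$. The flows of its real and imaginary parts preserve the orbit. Any identity between smooth functions that holds on $O$ may therefore be differentiated along $D_j(w)$.

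Shrink $O$ around a point where $V_2$ has the largest number of distinct eigenvalues. This number is then constant on $O$. The eigenprojections $\Pi_i$ and eigenvalues $\lambda_i$ are restrictions of smooth functions of $V_2$, defined by contour integrals. Shrinking again, we may assume that each block $\Pi_iV_1\Pi_j$ vanishes either everywhere or nowhere on $O$. Call a matrix $B$ \emph{block scalar} if $\Pi_iB\Pi_i\in\C\Pi_i$ for all $i$.

Differentiating $V_2\Pi_i=\lambda_i\Pi_i$ and multiplying on the left by $\Pi_i$ gives $\Pi_i\,\delta V_2\,\Pi_i=\delta\lambda_i\,\Pi_i$. Using $D_2(V_k)$ and $D_2(V_k^2)$, we find that $V_k$ and $V_k^2$ are block scalar throughout $O$. Now differentiate these two statements along $D_k(w)$, where $w$ is a word in $V_1^{\pm1},V_2^{\pm1}$. The $\Pi_i$ do not change. By linearity, at every point of $O$,
\begin{equation}\label{eq:block}
w\ \text{ and }\ V_kw+wV_k\ \text{ are block scalar for all }w\in\cB .
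\end{equation}

Let $i\ne j$ and $A=\Pi_iV_1\Pi_j\in\cB$. If $A$ vanishes on $O$, differentiating along $D_1(V_k)$ gives $\Pi_iV_k\Pi_j=0$. Otherwise, Eq.~\eqref{eq:block} with $w=A^\dagger A$ gives $A^\dagger A=c\,\Pi_j$ with $c>0$. With $w=A^\dagger$ it gives $\Pi_iV_kA^\dagger=c'\Pi_i$. Multiplying on the right by $A$ yields
\[
c\,\Pi_iV_k\Pi_j=c'A .
\]
The diagonal blocks of $V_k$ are multiples of $\Pi_i\in\cB$. So every block of $V_k$ lies in $\cB$.
\end{proof}

\begin{lemma}\label{lem:generic}
Every $\cS$-orbit on which $\cT_U\neq0$ contains a configuration $U$ such that
(i) all links are redundant;
(ii) the vectors $X_{e,\gamma}(U)$ span $\cT_U\otimes\C$;
(iii) $X_{e,\gamma}(\tr P_{e,\eta}^{-1})\ne0$ at $U$, for every link $e$ and all bypasses $\gamma,\eta$ of $e$.
\end{lemma}

\begin{proof}
Start from a configuration $U$ satisfying (i), and write $\cH=\cH_{x(e)}(U)$. A bypass may be preceded by any closed path avoiding $e$, so the matrices $U_\gamma U_e^{-1}$ span $\cH$. Since $\pr\cH$ is the complexification of $\fg\cap\cH$, (i) implies (ii). By the inverse function theorem, applied to a composition of flows, the orbit contains a neighborhood of $U$ in $\cF_U$. Property (i) persists on a smaller neighborhood. By Baire's theorem, it remains to show that each of the countably many functions in (iii) has a nowhere dense zero set in $\cF_U$.

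Fix all links other than $e$, and put $w=U_\gamma U_\eta^{-1}\in G\cap\cH$. The loop $V=P_{e,\eta}$ ranges over $G\cap\cH$, and the function in (iii) is $-\kappa(V)$, where
\[
\kappa(V)=\tr\big(\pr(wV^{-1})\,V^{-1}\big).
\]
This is homogeneous in $V$. If it vanished on an open subset of $G\cap\cH$, it would vanish on an open subset of the unitary group of $\cH$. That group is connected, so by analyticity $\kappa$ would vanish on all of it.

However, $w$ has a unitary square root $V\in\cH$ with $\pr V\ne0$. Indeed, take any unitary square root in $\cH$. If $\pr V=0$, then $G=\SU(N)$ and $V$ is scalar. In that case $\cT_U\ne0$ provides a nontrivial projection $\Pi\in\cH$, and we use $V(1-2\Pi)$ instead. For this root, $\kappa(V)=\tr(\pr(V)V^\dagger)=\|\pr V\|^2>0$.
\end{proof}

\subsection{Multiplication by invariant functions}

Fix $U$ as in Lemma~\ref{lem:generic}. We say that a unital algebra $\cB$ of smooth invariant functions \emph{multiplies} a field $X$ if $\rho\,\cB X\subset\cL_\C$ for some smooth invariant function $\rho$ with $\rho(U)\ne0$.

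\begin{lemma}\label{lem:multiply}
Let $e\ne e'$ be links, and let $\gamma_1,\dots,\gamma_n$ be bypasses of $e'$. Then $\cA_{e'}\cC_{e',\gamma_1}\cdots\cC_{e',\gamma_n}$ multiplies every $X_{e,\gamma}$.
\end{lemma}

\begin{proof}
For functions $a,b,c$ and vector fields $X,Y$, we have (compare Ref.~\cite{KK})
\[
[bX,acY]-[abX,cY]=bc\,\big(X(a)\,Y+Y(a)\,X\big).
\]
This gives a transfer rule. Suppose $\cB$ multiplies $X$ with factor $\rho$, and $\cB'$ multiplies $Y$ with factor $\rho'$. Suppose $a\in\cB\cap\cB'$ satisfies $Y(a)=0$ everywhere and $X(a)\ne0$ at $U$. Then $\cB\cB'$ multiplies $Y$, with factor $\rho\rho'X(a)$.

By the assumption on $\Gamma$, there is a bypass $\eta$ of $e$ avoiding $e'$, and a bypass $\eta'$ of $e'$ avoiding $e$. First apply the rule to the algebras in Eq.~\eqref{eq:start}, with
\[
X=X_{e,\eta},\qquad Y=X_{e',\gamma_j},\qquad a=\tr P_{e,\eta}^{-1}\in\cC_{e,\eta}\cap\cA_{e'} .
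\]
It shows that $\cA_e\cA_{e'}\cC_{e',\gamma_j}$ multiplies $X_{e',\gamma_j}$. Then, starting from the fact that $\cA_e$ multiplies $X_{e,\gamma}$, apply the rule for $j=1,\dots,n$ in turn, with
\[
X=X_{e',\gamma_j},\qquad Y=X_{e,\gamma},\qquad a=\tr P_{e',\eta'}^{-1}\in\cA_e .
\]
In each application $X(a)\ne0$ at $U$ by Lemma~\ref{lem:generic}(iii).
\end{proof}

\begin{lemma}\label{lem:coordinates}
For each link $e'$, there are bypasses $\gamma_1,\dots,\gamma_n$ and a finite list $\Psi$ of real functions in $\cA_{e'}\cC_{e',\gamma_1}\cdots\cC_{e',\gamma_n}$ with the following properties. The level set of $\Psi$ through $U$ is the gauge orbit of $U$, and every vector in $\cT_U\cap\ker d\Psi$ is tangent to that orbit.
\end{lemma}

\begin{proof}
Let $\hat U$ be $U$ with the link $e'$ deleted. Since $e'$ is redundant, the stabilizer of $\hat U$ is $\cG_U$. The slice theorem~\cite{DK} gives a finite list in $\cA_{e'}$ with the two stated properties for $\hat U$. Explicitly, take linear coordinates on the $\cG_U$-fixed part of the normal slice, extended invariantly and cut off, together with an invariant function vanishing only on the orbit.

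Choose $\gamma_j$ so that the $U_{\gamma_j}$ span $\cH_{x(e')}(U)U_{e'}$, and add the real and imaginary parts of $\tr P_{e',\gamma_j}$ to the list. Suppose $\Psi(U')=\Psi(U)$. After a gauge transformation, $U'$ agrees with $U$ away from $e'$. Then $U'_{e'}-U_{e'}$ is Hilbert--Schmidt orthogonal to every $U_{\gamma_j}$, and hence to $U_{e'}$. Both matrices have the same norm, so they are equal.

Similarly, let $\delta U\in\cT_U\cap\ker d\Psi$. Subtract an infinitesimal gauge transformation so that only $\delta U_{e'}$ remains. Averaging over $\cG_U$ lets us do this within $\cT_U$. Then $\delta U_{e'}$ lies in the span of the $U_{\gamma_j}$ and is orthogonal to it, so it vanishes.
\end{proof}

\subsection{Induction over stabilizer types}

We use the following facts about compact group actions~\cite{DK}. The compact connected manifold $\cM$ splits into finitely many submanifolds $\Sigma_1,\dots,\Sigma_r$, according to the conjugacy class of the stabilizer. Listing larger stabilizers first makes each $\cM_k=\Sigma_1\cup\dots\cup\Sigma_k$ closed, and $\cM_{r-1}$ has measure zero. Each $\Sigma_k/\cG$ is a manifold, whose tangent space at $U$ is $\cT_U$ modulo gauge directions. We set $\cM_0=\emptyset$.

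\begin{lemma}\label{lem:local}
Every $U\in\Sigma_k$ has an invariant neighborhood in $\cM$ such that any $X\in\fX$ supported in it agrees on $\cM_k$ with an element of $\cL$.
\end{lemma}

\begin{proof}
We take all neighborhoods disjoint from $\cM_{k-1}$. The dimension of $\cT_U$ is constant on $\Sigma_k$. If it is zero, then $X$ vanishes on $\cM_k$ and there is nothing to prove. Otherwise, since the statement is invariant under $\cS$, we may take $U$ as in Lemma~\ref{lem:generic}.

Choose fields $X_j$ of the form $X_{e,\gamma}$ that give a basis of $\cT_U\otimes\C$. Lemmas~\ref{lem:multiply} and~\ref{lem:coordinates} provide, for each $j$, a factor $\rho_j$ and a list $\Psi_j$ such that
\[
(\Theta\circ\Psi_j)\,\rho_jX_j\in\cL_\C
\]
for every polynomial $\Theta$. By $C^1$ approximation and Lemma~\ref{lem:closure}(i), this holds for every smooth $\Theta$.

By Lemma~\ref{lem:coordinates}, $\Psi_j$ is an immersion of $\Sigma_k/\cG$ at $U$, and its level set through $U$ is a single orbit. By compactness there is a ball $B_j$ around $\Psi_j(U)$ such that $\Psi_j^{-1}(B_j)$ misses $\cM_{k-1}$ and $\Psi_j$ embeds $(\Sigma_k\cap\Psi_j^{-1}(B_j))/\cG$ into $B_j$.

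Take an invariant neighborhood of $U$ inside all the $\Psi_j^{-1}(B_j)$, so small that the $\rho_jX_j$ give a basis of $\cT_{U'}\otimes\C$ at each of its points $U'\in\Sigma_k$. If $X$ is supported there, then $X=\sum_jc_j\rho_jX_j$ on $\Sigma_k$, with smooth, invariant, compactly supported coefficients $c_j$. By the embedding property, $c_j=\Theta_j\circ\Psi_j$ on $\Sigma_k$ for some $\Theta_j\in C_c^\infty(B_j)$. The real part of $\sum_j(\Theta_j\circ\Psi_j)\rho_jX_j$ is the required element of $\cL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}(a)]
We show by descending induction on $k$ that every $X\in\fX$ vanishing on $\cM_k$ lies in $\cL$. This is trivial for $k=r$. For $k=0$ it says that $\cL=\fX$, which proves the theorem by Lemma~\ref{lem:closure}(iii).

Assume the claim for $k$, and let $X$ vanish on $\cM_{k-1}$. Choose a smooth invariant cutoff $\chi_\epsilon$ with values in $[0,1]$, equal to $1$ near $\cM_{k-1}$, supported within distance $\epsilon$ of it, and with $|d\chi_\epsilon|\le C/\epsilon$. It is obtained by smoothing a function of the distance and averaging over $\cG$; for $k=1$ take $\chi_\epsilon=0$. On its support $|X|\le C\epsilon$. The fields $X_\epsilon=(1-\chi_\epsilon)X$ therefore have uniformly bounded derivatives and converge uniformly to $X$. Their derivatives converge outside the null set $\cM_{k-1}$. By Lemma~\ref{lem:closure}(i), it suffices to show that $X_\epsilon\in\cL$.

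The support of $X_\epsilon$ meets $\cM_k$ in a compact subset of $\Sigma_k$. Lemma~\ref{lem:local} and an invariant partition of unity give $Y\in\cL$ with $Y=X_\epsilon$ on $\cM_k$. By the induction hypothesis $X_\epsilon-Y\in\cL$, and so $X_\epsilon\in\cL$.
\end{proof}

\section{Proof that the approximation theorem is sharp}\label{app:obstruct}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}(b)]
Let $T$ be the diagonal subgroup. The constant gauge transformations in $T$ fix exactly the configurations in $T^{\mathsf E}$, so every equivariant diffeomorphism $F$ preserves this set. At $U\in T^{\mathsf E}$, consider the tangent vectors whose only nonzero entries are in positions $(1,2)$ and $(2,1)$. They form an isotypic component for $T$, with complex coordinates $z_e=(\delta U_e)_{12}$ on which $t\in T$ acts by $t_{11}/t_{22}$. Thus $dF$ acts complex linearly on the $z_e$. Let $J_F(U)$ be the determinant of this action, and put $\Delta(U)=\prod_e(U_e)_{11}(U_e)_{22}$. We claim that
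\begin{equation}\label{eq:phase}
\frac{J_F(U)}{\overline{J_F(U)}}=\frac{\Delta(F(U))}{\Delta(U)}
\qquad\text{for all }F\in\cS,\ U\in T^{\mathsf E}.
\end{equation}

Both sides are multiplicative under composition, so it suffices to consider one layer. Its differential is triangular, and only the active link contributes to $J_F$. Let $\lambda_i$ and $\lambda_i'$ be the diagonal entries of $P$ and $h(P)$. Equivariance gives $dh([\zeta,P])=[\zeta,h(P)]$ for $\zeta\in\fg$. Hence, for $\lambda_1\ne\lambda_2$,
\[
J_F=\frac{\lambda_1'-\lambda_2'}{\lambda_1-\lambda_2},
\qquad
\frac{J_F}{\overline{J_F}}=\frac{\lambda_1'\lambda_2'}{\lambda_1\lambda_2}=\frac{\Delta(F(U))}{\Delta(U)} .
\]
The case $\lambda_1=\lambda_2$ follows by continuity.

Eq.~\eqref{eq:phase} passes to $C^1$ limits, and for smooth maps $W^{1,\infty}$ convergence is $C^1$ convergence. Since $m\ge2$, the map $R$ of Eq.~\eqref{eq:counter} is defined. Choose a diagonal configuration with $Q=\mathrm{diag}(e^{i\theta},e^{-i\theta},1,\dots,1)$. Then $J_R=e^{2i\sin\theta}$ while $\Delta(R(U))=\Delta(U)$. This violates Eq.~\eqref{eq:phase} for small $\theta\ne0$.
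\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}(c)]
If $\Gamma$ has more than one site, each site meets at least three links that are not self-loops. With $|\mathsf E|=|\mathsf V|+1$, this leaves two graphs: one site with two self-loops $A,B$, or two sites joined by three links $A,B,C$, which we orient in the same direction.

Let $\tau$ transpose every link. For a bypass of $A$, the product $U_\gamma$ is $B^k$ in the first graph and $B(C^{-1}B)^k$ in the second, with $k\in\Z$. These words reduce to palindromes, so $\tau$ sends $U_\gamma$ to $U_\gamma^{\mathsf T}$. Invariant functions of the frozen links are class functions of $B$ or of $BC^{-1}$, and are unchanged by $\tau$. Eq.~\eqref{eq:spectral} gives $h(P^{\mathsf T})=h(P)^{\mathsf T}$, and hence
\[
h\big(A^{\mathsf T}(U_\gamma^{\mathsf T})^{-1}\big)U_\gamma^{\mathsf T}
=\big(U_\gamma\,h(U_\gamma^{-1}A)\big)^{\mathsf T}
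=\big(h(AU_\gamma^{-1})\,U_\gamma\big)^{\mathsf T}.
\]
The same holds for the other links, so every element of $\cS$ commutes with $\tau$. Since $\tau$ preserves the Haar measure, any continuous limit in measure also commutes with $\tau$.

Now take $R$ acting on $A$, with $Q=B$ in the first graph and $Q=BC^{-1}$ in the second, where we evaluate at $C=1$. Put $\xi=\pr(B-B^\dagger)$. Then $R$ sends $A$ to $e^\xi A$, while $\tau R\tau$ sends it to $Ae^\xi$. These differ for suitable $A$ and $B$, because $N\ge2$.
\end{proof}

\end{document}
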